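\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Grouped-Ljung-Box Theorem by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hoare, Matteson and Wells that the Grouped-Ljung-Box statistic with $m$ lags, for $n$ time series sharing one fitted ARMA($p,q$) model, is asymptotically $\chi^2_{nm-p-q}$. We first rewrite the residuals with an exact identity between rational functions. We then locate the fitted model by completing a square, and read off the residual autocorrelations. The proof takes no derivatives and quotes no result on ARMA estimation or on sample autocorrelations. As for a single series, the $\chi^2$ law requires $m$ to be large. We obtain the exact limit for each fixed $m$ and show that it is exponentially close to $\chi^2_{nm-p-q}$. The innovations need only be i.i.d.\ with finite variance.
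\end{abstract}

\section{Introduction}

Time series often arrive in collections too large to model one at a time. A natural response is to sort them into clusters and fit one model per cluster, and we then need to check whether that model describes all the members of its cluster. Hoare, Matteson and Wells \cite{hmw} do this for Autoregressive Moving Average (ARMA) models by adding up the Ljung-Box statistics \cite{ljungbox} of the $n$ series in a cluster. Their main distributional result \cite[Theorem 3]{hmw} gives the sum an asymptotic $\chi^2_{nm-p-q}$ law. The difficulty is that all $n$ sets of residuals depend on the same estimated parameters.

The proof in \cite{hmw} imports the expansion of residual autocorrelations due to Box and Pierce \cite{boxpierce}, stacks $n$ copies of it with Kronecker products, and applies a criterion for a quadratic form to be $\chi^2$. Most of the work therefore lies in the theory for one series. The standard route to that theory is McLeod's \cite{mcleod}, which is still followed in recent work \cite{grigoletto}. It starts from the asymptotic theory of the estimator, finds the joint limit of the estimator and the white noise autocorrelations, and makes a Taylor expansion of the residual autocorrelations. Hallin and Liu \cite{hallinliu} treat vector series by local asymptotic normality instead, assuming a regular innovation density, fourth moments and an asymptotic linearity property.

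Our proof needs none of this theory. We write the residuals as the true noise plus a filtered copy of it and expand one bilinear form. At lag zero the expansion locates the estimator, and at positive lags it gives the autocorrelations. The only limit theorems we quote are the law of large numbers and the martingale central limit theorem.

Several ingredients are borrowed. The view of residual autocorrelations as a projection, and the role of the product of the two ARMA polynomials, are due to Box and Pierce \cite{boxpierce}. Comparing a least squares criterion with its value at the truth \cite{vandegeer}, and then with its value at the minimizer of a quadratic approximation \cite[Chapter VII]{pollard}, are standard devices. For one series it is known that the limit at fixed $m$ is a weighted sum of $\chi^2$ variables \cite{ljung,frz} and is not exactly $\chi^2$ \cite{taniguchi,hallinliu}. Our contribution is the short route through these ideas.

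\subsection{A Motivating Example}

Suppose each series satisfies $X_t=\alpha X_{t-1}+a_t$. If we compute residuals with the coefficient $\alpha-c$, we get
\[
a_t+c\,(a_{t-1}+\alpha a_{t-2}+\alpha^2a_{t-3}+\cdots).
\]
For small $c$, this shifts the autocorrelations of every series by about $c\,(1,\alpha,\alpha^2,\ldots)$. We will see that least squares picks the common shift that makes the $n$ autocorrelation sequences as short as possible, which costs one degree of freedom. However, a fraction $\alpha^{2m}$ of the squared length of the shift lies beyond lag $m$, where the statistic does not look. The limit given by Theorem~\ref{thm:main} is accordingly the independent sum
\[
\chi^2_{nm-1}+\alpha^{2m}\chi^2_1 .
\]
With $m=15$, the extra weight is below $10^{-9}$ for $\alpha=0.5$ and about $0.21$ for $\alpha=0.95$. So the statement in \cite{hmw} is false if it is read as an exact limit at fixed $m$. It has to be read in the sense of Box and Pierce, with long series and then many lags. We prove it in that sense, with a bound on the error.

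\subsection{Organization}

In Section~\ref{sec:model} we describe the model and the identity for its residuals. In Section~\ref{sec:diag} we state and prove the theorem, and state its extensions. In Section~\ref{sec:disc} we discuss the assumptions. Appendix~\ref{sec:app} proves the extensions and is not needed for the theorem.

\section{ARMA(\textit{p,q}) Models for a Cluster}\label{sec:model}

A parameter $\beta=(\phi,\theta)$ is a pair of real polynomials with constant term $1$ and degrees at most $p$ and $q$. We identify it with a point of $\RR^d$, where $d=p+q$, and we write $B$ for the backshift operator. We observe $X_{i,t}$ for $1\le i\le n$ and $1\le t\le T$. The model is \emph{correctly identified} if the series are stationary solutions of
\[
\phi_*(B)X_{i,t}=\theta_*(B)a_{i,t}
\]
under the following usual conditions.
\begin{enumerate}
\item The $a_{i,t}$, for $1\le i\le n$ and $t\in\mathbb Z$, are i.i.d.\ with mean $0$ and finite positive variance.
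\item The polynomials $\phi_*,\theta_*$ have no zero in $|z|\le1$ and no common zero, and $\deg\phi_*=p$ or $\deg\theta_*=q$.
\end{enumerate}
Rescaling the data changes neither the fit nor the statistic, so we take the variance to be $1$.

As in \cite{hmw}, we fit by conditional least squares. With $s=\max(p,q)$, the residuals $e_{i,t}=e_{i,t}(\beta)$ are defined by
\[
e_{i,t}=0\quad(t\le s),\qquad \theta(B)e_{i,t}=\phi(B)X_{i,t}\quad(t>s).
\]
The estimator $\hat\beta$ minimizes $S(\beta)=\sum_{i=1}^n\sum_{t=1}^Te_{i,t}^2$ over a compact set $K$ that has $\beta_*=(\phi_*,\theta_*)$ in its interior. The models in $K$ are invertible, meaning that $\theta$ has no zero in $|z|\le1$. A hat will always denote evaluation at $\hat\beta$.

\subsection{Residuals as Filtered Noise}

By compactness we can fix $R>1$ so that neither $\phi_*$ nor any $\theta$ from $K$ vanishes in $|z|\le R$. We write $C$ for constants depending only on $\beta_*$, $K$ and $R$. A \emph{filter} is a real rational function $f=\sum_{j\ge0}f_jz^j$ with no pole in $|z|\le R$. Put
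\[
\ip fg=\sum_jf_jg_j,\qquad \norm f^2=\ip ff,\qquad \norm f_R=\max_{|z|\le R}|f(z)|.
\]
Cauchy's estimate gives $|f_j|\le R^{-j}\norm f_R$, and Parseval's identity gives $\norm{fg}\le\norm f_R\norm g$.

Apart from starting values, the residuals are the noise passed through the filter
\begin{equation}\label{eq:identity}
\frac{\phi\,\theta_*}{\theta\,\phi_*}=1+h,\qquad\text{where}\quad
h=\frac{\theta_*}{\theta}\,v,\quad v=\frac{\phi}{\phi_*}-\frac{\theta}{\theta_*}.
\end{equation}
The filter $v$ is linear in $\beta-\beta_*$ and lies in the $d$-dimensional space
\[
V=\Bigl\{\frac{w}{\phi_*\theta_*}:\ w\text{ a real polynomial},\ \deg w\le d,\ w(0)=0\Bigr\}.
\]
If $v=0$, then coprimality gives $(\phi,\theta)=(c\phi_*,c\theta_*)$ for a polynomial $c$ with $c(0)=1$, and the degree condition forces $c=1$. So $\beta-\beta_*\mapsto v$ is a linear bijection from $\RR^d$ onto $V$, and \emph{we may use $v$ as the parameter}.

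All norms on $V$ are equivalent, and $\theta$ and $1/\theta$ are bounded in $\norm\cdot_R$ uniformly on $K$. Since $v=(\theta/\theta_*)h$ and $h-v=v(\theta_*-\theta)/\theta$, we have throughout $K$
\begin{equation}\label{eq:bounds}
\norm h_R\le C\norm v,\qquad \norm v\le C\norm h,\qquad \norm{h-v}_R\le C\norm v^2 .
\end{equation}

\section{Cluster Diagnostics}\label{sec:diag}

The Grouped-Ljung-Box statistic of \cite{hmw} is
\[
Q_{group}(\hat r)=T(T+2)\sum_{i=1}^n\sum_{l=1}^m\frac{\hat r_{i,l}^2}{T-l},
\qquad
\hat r_{i,l}=\frac{\sum_{t=l+1}^T\hat e_{i,t}\hat e_{i,t-l}}{\sum_{t=1}^T\hat e_{i,t}^2}.
\]
Let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of the quadratic form $v\mapsto\sum_{l>m}v_l^2$ on the Euclidean space $(V,\ip\cdot\cdot)$. They measure how much of $V$ lies beyond lag $m$.

\begin{theorem}\label{thm:main}
Suppose the model is correctly identified, and fix $n$ and $m$ with $\nu=nm-p-q\ge1$. As $T\to\infty$,
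\begin{equation}\label{eq:limit}
Q_{group}(\hat r)\ \overset{d}{\longrightarrow}\ \chi^2_\nu+\sum_{j=1}^{d}\lambda_jN_j^2,
\qquad 0\le\lambda_j\le CR^{-2m},
\end{equation}
where the $N_j$ are standard normal and all the terms are independent. In particular,
\begin{equation}\label{eq:distance}
\lim_{T\to\infty}\ \sup_x\,\bigl|\Pr(Q_{group}(\hat r)\le x)-\Pr(\chi^2_{nm-p-q}\le x)\bigr|\le CR^{-2m}.
\end{equation}
\end{theorem}

The extra term in (\ref{eq:limit}) cannot be dropped. Unless $\phi_*=\theta_*=1$, the filter $z/(\phi_*\theta_*)\in V$ is not a polynomial, so for every $m$ some $\lambda_j$ is positive.

\subsection{White Noise and Starting Values}

For filters $f$ and $g$, define
\[
\Gamma_i(f,g)=\frac1T\sum_{t=1}^T\bigl(f(B)a_{i,t}\bigr)\bigl(g(B)a_{i,t}\bigr),
\qquad Z_i(g)=\sqrt T\,\Gamma_i(1,g),
\]
where $Z_i(g)$ is used only when $g(0)=0$. The bounds in the first lemma hold for all filters at once, so we may apply them to filters that depend on the data.

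\begin{lemma}\label{lem:noise}
\emph{(a)} There are random variables $\Delta_T=o_p(1)$ and $W_T=O_p(1)$ such that, almost surely, for all $i$, $f$ and $g$,
\[
|\Gamma_i(f,g)-\ip fg|\le\Delta_T\norm f_R\norm g_R,\qquad |Z_i(g)|\le W_T\norm g_R .
\]
\emph{(b)} Let $H$ be a finite-dimensional space of filters vanishing at $0$, and define $\xi_i\in H$ by $\ip{\xi_i}g=Z_i(g)$ for $g\in H$. Then $\xi_1,\ldots,\xi_n$ converge jointly in distribution to independent standard normal vectors in $H$.
\end{lemma}

\begin{proof}
(a) By bilinearity and Cauchy's estimate, the inequalities hold with
\[
\Delta_T=\sum_i\sum_{j,k\ge0}R^{-j-k}\bigl|\Gamma_i(z^j,z^k)-\mathbf 1_{j=k}\bigr|,
\qquad W_T=\sum_i\sum_{k\ge1}R^{-k}|Z_i(z^k)|.
\]
For $j\ne k$, the products $a_{i,t-j}a_{i,t-k}$ are orthonormal as $t$ varies, so $E|\Gamma_i(z^j,z^k)|\le T^{-1/2}$. The quantity $E|\Gamma_i(z^j,z^j)-1|$ does not depend on $j$, and it tends to $0$ by the law of large numbers in $L^1$. Hence $E\Delta_T\to0$ and $EW_T$ is bounded.

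(b) The martingale central limit theorem \cite{billingsley} says that $T^{-1/2}\sum_{t=1}^TD_t\to N(0,\tau^2)$ in distribution for stationary ergodic martingale differences $D_t$ of finite variance $\tau^2$. Taking $D_t=a_{i,t}\cdot g(B)a_{i,t}$ gives $\ip{\xi_i}g\to N(0,\norm g^2)$ for each $g\in H$. The Cram\'er-Wold device and the independence of the series finish the proof.
\end{proof}

The second lemma says that the starting values do not matter.

\begin{lemma}\label{lem:start}
For each $i$ and each $l\ge0$, almost surely the difference
\[
\sum_{t=1}^Te_{i,t}e_{i,t-l}-T\,\Gamma_i\bigl(1+h,\,z^l(1+h)\bigr)
\]
converges uniformly on $K$ to a continuous function of $\beta$ as $T\to\infty$.
\end{lemma}

\begin{proof}
Drop $i$, and put $y_t=(1+h(B))a_t$ and $\delta_t=e_t-y_t$. Both are continuous in $\beta$, and $\sup_K|y_t|\le C\sum_jR^{-j}|a_{t-j}|$ is bounded in $L^2$. We have $\delta_t=-y_t$ for $t\le s$, and (\ref{eq:identity}) gives $\theta(B)\delta_t=0$ for $t>s$. So $\theta(z)\sum_{t\ge1}\delta_tz^t$ is a polynomial of degree at most $s$, with coefficients bounded by $C(|y_1|+\cdots+|y_s|)$. Dividing by $\theta$ and using Cauchy's estimate, we find that $\sup_K|\delta_t|$ has $L^2$ norm at most $CR^{-t}$. (For $t\le0$ this bound is trivial.) By Cauchy-Schwarz,
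\[
\sum_{t\ge1}E\sup_K|e_te_{t-l}-y_ty_{t-l}|<\infty,
\]
so the Weierstrass test applies almost surely.
\end{proof}

\subsection{Completing the Square}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:noise}(b) with $H=V+\operatorname{span}(z,\ldots,z^m)$. Let $\bar\xi=n^{-1}\sum_i\xi_i$, and let $P$ be the orthogonal projection of $H$ onto $V$. We use the rescaled filters $u=\sqrt T\,v$ and $U=\sqrt T\,h$.

\emph{The fitted model.} Expanding $\Gamma_i(1+h,1+h)$ gives
\begin{equation}\label{eq:expand}
S(\beta)-S(\beta_*)=\sum_{i=1}^n\bigl\{2Z_i(U)+\Gamma_i(U,U)\bigr\}+\epsilon_T(\beta).
\end{equation}
Here $\epsilon_T(\beta_*)=0$. Lemma~\ref{lem:start} with $l=0$ shows that $\sup_K|\epsilon_T|=O_p(1)$, and that $\epsilon_T(\beta)=o_p(1)$ whenever $\beta\to\beta_*$ in probability. At $\hat\beta$ the left side of (\ref{eq:expand}) is at most $0$, so Lemma~\ref{lem:noise}(a) and (\ref{eq:bounds}) give
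\[
(1-C\Delta_T)\norm{\hat U}^2\le CW_T\norm{\hat U}+O_p(1).
\]
Therefore $\norm{\hat U}=O_p(1)$, and by (\ref{eq:bounds}) also $\hat u=O_p(1)$.

Now take any random $\beta\in K$ with $u=O_p(1)$. Then $\beta\to\beta_*$ in probability, and $\norm{U-u}_R=o_p(1)$ by (\ref{eq:bounds}). By Lemma~\ref{lem:noise}(a), Equation (\ref{eq:expand}) becomes
\[
S(\beta)-S(\beta_*)=2n\ip{\bar\xi}u+n\norm u^2+o_p(1)
=n\norm{u+P\bar\xi}^2-n\norm{P\bar\xi}^2+o_p(1).
\]
Since $\bar\xi=O_p(1)$ and $\beta_*$ is interior, the parameter with $u=-P\bar\xi$ lies in $K$ with probability tending to one. The minimizer does at least as well as this parameter, so
\[
\hat u=-P\bar\xi+o_p(1).
\]

\emph{The autocorrelations.} For $1\le l\le m$, put $g=z^l(1+\hat h)$, so that $\norm{g-z^l}_R=o_p(1)$. Lemmas~\ref{lem:start} and~\ref{lem:noise}(a) give
\[
\frac1{\sqrt T}\sum_{t=1}^T\hat e_{i,t}\hat e_{i,t-l}
=Z_i(g)+\Gamma_i(\hat U,g)+o_p(1)=\ip{\xi_i+\hat u}{z^l}+o_p(1).
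\]
They also give $T^{-1}\sum_{t=1}^T\hat e_{i,t}^2=\norm{1+\hat h}^2+o_p(1)=1+o_p(1)$. Hence
\begin{equation}\label{eq:rhat}
\sqrt T\,\hat r_{i,l}=\ip{\xi_i-P\bar\xi}{z^l}+o_p(1).
\end{equation}

\emph{The degrees of freedom.} By (\ref{eq:rhat}) and Lemma~\ref{lem:noise}(b), $\sqrt T\,\hat r$ converges in distribution to a centered normal vector $Y\in\RR^{nm}$ with
\[
\operatorname{Cov}(Y_{i,l},Y_{i',l'})=\mathbf 1_{(i,l)=(i',l')}-n^{-1}\ip{Pz^l}{Pz^{l'}} .
\]
Since $(T+2)/(T-l)\to1$, the statistic converges to $\norm Y^2$. Let $b_1,\ldots,b_d$ be an orthonormal basis of $V$ made of eigenvectors for $\lambda_1,\ldots,\lambda_d$, and let $x_j\in\RR^{nm}$ have $(i,l)$ entry $n^{-1/2}\ip{b_j}{z^l}$. The covariance matrix of $Y$ is $I-\sum_jx_jx_j'$, and the $x_j$ are orthogonal with $\norm{x_j}^2=1-\lambda_j$. The eigenvalues of this matrix are thus $\lambda_1,\ldots,\lambda_d$ together with $nm-d$ ones. Cauchy's estimate gives
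\[
\lambda_j=\sum_{l>m}\ip{b_j}{z^l}^2\le\norm{b_j}_R^2\sum_{l>m}R^{-2l}\le CR^{-2m},
\]
which proves (\ref{eq:limit}).

The limit law is continuous, so the distribution functions converge uniformly. For $\nu\ge2$ the density of $\chi^2_\nu$ is at most $1/2$, so adding $\sum_j\lambda_jN_j^2$ moves its distribution function by at most $\frac12\sum_j\lambda_j$. If $\nu=1$, then $m\le d+1$ and we simply enlarge $C$. This proves (\ref{eq:distance}).
\end{proof}

\subsection{Extensions}

The variants of the statistic in \cite[Corollaries 4--6]{hmw} follow at once. Let $Q_{group}(\hat\pi)$ be the statistic computed from the partial autocorrelations of the residuals, following Monti \cite{monti}. For several clusters, let $Q_{total}$ be the sum of their grouped statistics.

\begin{corollary}\label{cor:variants}
Theorem~\ref{thm:main} also holds for $Q_{group}(\hat\pi)$. For $k$ fixed, independent clusters that each satisfy its hypotheses, with sizes $n_c$ and orders $(p_c,q_c)$, both $Q_{total}(\hat r)$ and $Q_{total}(\hat\pi)$ satisfy a bound of the form (\ref{eq:distance}) with $\sum_{c=1}^k(n_cm-p_c-q_c)$ degrees of freedom.
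\end{corollary}

We can also get an exact $\chi^2$ limit at fixed $m$ by using a grouped form of Katayama's correction \cite{katayama}. Let $\bar r\in\RR^m$ be the average of the $n$ residual autocorrelation vectors. Let $\hat\Pi$ be the orthogonal projection of $\RR^m$ onto the span of the coefficient vectors of $z^j/(\hat\phi\hat\theta)$, $1\le j\le d$, at lags $1,\ldots,m$.

\begin{corollary}\label{cor:exact}
Under the hypotheses of Theorem~\ref{thm:main}, if $m\ge p+q$, then $Q_{group}(\hat r)-nT\norm{\hat\Pi\bar r}^2$ converges in distribution to $\chi^2_{nm-p-q}$.
\end{corollary}

\section{Discussion}\label{sec:disc}

We derived the law of the Grouped-Ljung-Box statistic directly from the definition of the least squares fit. Identity (\ref{eq:identity}) is valid on all of $K$, so one inequality gives the $\sqrt T$ rate with no separate consistency proof. In the coordinate $v$ the limiting criterion is a squared Euclidean distance, so there is no information matrix to compute or invert. The number of series enters only through the average $\bar\xi$. We close with three comments on the assumptions:
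\begin{itemize}
\item The proof in \cite{hmw} takes the innovations to be normal, and the fitting criterion there is derived for a common variance. We do not need normality. We do use the common variance, which is what makes $\bar\xi$ an unweighted average.
\item No parameter set is specified in \cite{hmw}. We only need $\hat\beta$ to minimize $S$ over $K$ with probability tending to one. Taking $K$ to be a small ball around $\beta_*$ covers every consistent minimizer over a larger set. It also covers unconstrained least squares when $q=0$. Indeed, by (\ref{eq:expand}) we have $S>S(\beta_*)$ on the boundary of the ball with probability tending to one, and convexity extends this to the outside.
\item The numbers $n$ and $m$ stay fixed while $T\to\infty$. By a diagonal argument, the distance in (\ref{eq:distance}) also tends to zero when $m$ grows slowly enough with $T$. We have not determined how fast $m$ may grow.
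\end{itemize}

\appendix

\section{Additional Proofs}\label{sec:app}

\begin{proof}[Proof of Corollary~\ref{cor:variants}]
The partial autocorrelation $\hat\pi_{i,l}$ is the last entry of $A^{-1}(\hat r_{i,1},\ldots,\hat r_{i,l})'$, where $A$ is the $l\times l$ matrix with entries $\hat r_{i,|j-j'|}$ and $\hat r_{i,0}=1$. By (\ref{eq:rhat}), the vector is $O_p(T^{-1/2})$ and $A=I+O_p(T^{-1/2})$. So $\hat\pi_{i,l}=\hat r_{i,l}+O_p(T^{-1})$, as in \cite{monti}, and the two grouped statistics have the same limit. For independent clusters the limits (\ref{eq:limit}) add as independent variables. The last paragraph of the proof of Theorem~\ref{thm:main} then applies to the sum, with the smallest of the $k$ radii $R$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The series $z^j/(\phi\theta)$ begins with $z^j$. For $m\ge d$, the $d$ vectors defining $\hat\Pi$ are therefore linearly independent for every parameter, and the projection depends continuously on the parameter. Since $\hat\beta\to\beta_*$ in probability, $\hat\Pi$ converges in probability to the projection $\Pi$ defined by $\beta_*$. The corrected statistic thus converges to $\norm Y^2-n\norm{\Pi\bar Y}^2$, where $\bar Y$ is the average of the $n$ blocks of $Y$. The vectors $x_j$ span the $d$-dimensional space $\{(x,\ldots,x):x\in\operatorname{range}\Pi\}$, so this limit is the squared length of the component of $Y$ orthogonal to all the $x_j$. On that subspace, which has dimension $nm-d$, the covariance $I-\sum_jx_jx_j'$ is the identity.
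\end{proof}

\paragraph{Convergence of K-Models.} The convergence of the clustering algorithm itself \cite[Theorem 1]{hmw} is a separate and elementary matter. For completeness we recall the usual K-Means argument \cite{selim}, with ties resolved in favor of a point's current cluster. After each update step, the total loss is the sum over the clusters of the least loss a model can attain on that cluster. This sum depends only on the partition, and it strictly decreases whenever the partition changes. There are finitely many partitions, so the partition eventually stops changing.

\end{document}
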